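# Moment Control by Kernel Stein Discrepancy on SO(N): Rigidity and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Stein discrepancy (KSD) compares data with a model on a Lie group without computing a normalizing constant. A small KSD is taken as evidence that the model gets quantities such as the mean rotation matrix right. We determine how strong this evidence is for the kernel $\exp(\tau\operatorname{tr}X^\top Y)$ on $\mathrm{SO}(N)$. For a von Mises–Fisher target, the KSD is equivalent, at every $\tau$, to an explicit maximum mean discrepancy whose kernel does not depend on the target. No other positive $C^1$ density has this property. Quadratic log-densities give the equivalence above a sharp threshold for $\tau$. For almost every polynomial log-density of degree $m\ge3$, a KSD of $\varepsilon$ determines the mean to accuracy exactly $\varepsilon^{2/m+o(1)}$. The KSD test on $n$ samples therefore has detection boundary $n^{-1/m+o(1)}$ for errors in the mean. For the Riemannian normal distribution on $\mathrm{SO}(3)$, the exact accuracy is of order $(\log\log\varepsilon^{-1}/\log\varepsilon^{-1})^2$.

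## I. Introduction (Motivation and Related Work)

Distributions on rotation groups describe uncertain orientations in vision, robotics and imaging, and their normalizing constants are rarely tractable. Qu, Fan and Vemuri [1] avoid these constants with a KSD built from left-invariant vector fields. On $\mathrm{SO}(N)$ they choose the kernel $\exp(\tau\operatorname{tr}X^\top Y)$ and obtain closed forms for the von Mises–Fisher (vMF), exponential and Riemannian normal families. Their characterization theorem treats these families alike: the KSD vanishes only when the two densities agree.

In practice the KSD is small rather than zero, and what one reports is a moment. For example, the usual average orientation is read off the matrix $\mathbb E[X]$. This leads to our question. *For which of these families does a KSD of size $\varepsilon$ determine the moments to within $O(\varepsilon)$, and how much is lost for the others?*

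The group is compact, so no mass can escape. Nevertheless, the answer for polynomial log-densities is decided at infinity, namely at infinity in the complex group $\mathrm{SO}(N,\mathbb C)$.

### Contributions and organization

The table gives the largest error in $\mathbb E[X]$ compatible with $\mathrm{KSD}\le\varepsilon$.

| Target | Error in the mean |
|---|---|
| vMF, any $\tau$ | $O(\varepsilon)$ |
| Quadratic log-density, $\tau>\tau_*$ | $O(\varepsilon)$ |
| $p\propto\exp(\kappa X_{11}^2)$, $\tau<\tau_*=\lvert\kappa\rvert/2$ | not $O(\varepsilon)$ |
| Almost every log-density of degree $m\ge3$ | $\varepsilon^{2/m+o(1)}$ |
| Riemannian normal on $\mathrm{SO}(3)$ | $\asymp(\log\log\varepsilon^{-1}/\log\varepsilon^{-1})^2$ |

The first two rows follow from a two-sided equivalence, whose validity at all $\tau$ characterizes the vMF family.

Section II fixes notation and reviews earlier results. Section III contains the characterization, and Section IV the rates and their applications. The longer proofs are in the appendix.

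## II. Background

### A. KSD on SO(N)

Let $G=\mathrm{SO}(N)$ with $N\ge3$, let $d=\dim G$, and let $\mu$ be the Haar probability measure. We write $|\cdot|$ for the Frobenius norm and $Qh=\int h\,dQ$. For an orthonormal basis $E_1,\dots,E_d$ of the skew-symmetric matrices, put
$$D^lh(X)=\partial_t h(Xe^{tE_l})|_{t=0},\qquad R^lh(X)=\partial_t h(e^{tE_l}X)|_{t=0}.$$
Let $\nabla=(D^l)_l$ and $\Delta=\sum_l(D^l)^2$.

The target $P$ has density $p\propto e^\varphi$. The Stein operator of [1] is
$$\mathcal A f=\sum_l\mathcal A^lf_l,\qquad \mathcal A^lh=D^lh+hD^l\varphi ,$$
and it satisfies $P(\mathcal Af)=0$. We write $\mathcal A_\varphi$ when $\varphi$ varies. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k(X,Y)=e^{\tau\operatorname{tr}X^\top Y}$, where $\tau>0$. For a probability measure $Q$, expanding the exponential gives
$$\mathrm{KSD}^2(P,Q):=\sup_{\|f\|_{\mathcal H^d}\le1}Q(\mathcal Af)^2=\sum_l\sum_{n\ge0}\frac{\tau^n}{n!}\big|(Q-P)(\mathcal A^lX^{\otimes n})\big|^2. \tag{1}$$

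We compare this with two maximum mean discrepancies (MMDs):
$$\mathrm{MMD}^2=\sum_n\frac{\tau^n}{n!}|(Q-P)X^{\otimes n}|^2,\qquad \mathrm{MMD}_\sharp^2=\sum_n(n+1)^2\frac{\tau^n}{n!}|(Q-P)X^{\otimes n}|^2 .$$
Their kernels are $k$ and $k^\sharp=(1+3t+t^2)e^t$, where $t=\tau\operatorname{tr}X^\top Y$. The RKHS of $k^\sharp$ is denoted $\mathcal H^\sharp$. Clearly
$$\sqrt\tau\,|QX-PX|\le\mathrm{MMD}\le\mathrm{MMD}_\sharp .$$
Constants $c,C>0$ may depend on $N,\tau,\varphi$ and may change from line to line.

### B. Polynomials and duality

Let $\mathcal P_n$ consist of the restrictions to $G$ of complex polynomials of degree at most $n$ in the matrix entries, and let $\mathcal P=\bigcup_n\mathcal P_n$. The vMF family, $p\propto e^{\operatorname{tr}F^\top X}$, is the case $\varphi\in\mathcal P_1$. Let $\Pi_n$ be the $L^2(\mu)$ projection onto $\mathcal P_n$, and put $W_n=\mathcal P_n\ominus\mathcal P_{n-1}$. These projections commute with every $D^l$.

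Write $G_{\mathbb C}=\mathrm{SO}(N,\mathbb C)$. A holomorphic function on $G_{\mathbb C}$ is determined by its restriction to $G$. Functions in $\mathcal H^\sharp$ extend holomorphically by their power series, with $|h(Z)|^2\le\|h\|_\sharp^2\,k^\sharp(Z,\bar Z)$. The same holds for $\mathcal H$ and $k$. We complexify these spaces when convenient.

**Lemma 1.**

(a) $-\Delta\ge n^2/N$ on $W_n$.

(b) Every $g\in W_n$ equals $\operatorname{tr}(TX^{\otimes n})$ for some $T$ with $|T|\le N^{n/2}\|g\|_2$. Hence every $g\in\mathcal P_n$, $n\ge1$, has a representative of degree at most $n$ whose coefficients have absolute sum at most $C^n\|g\|_2$, and
$$\|g\|_{C^1}\le C^n\|g\|_2,\qquad \|g\|_{\mathcal H}\le C^n\sqrt{n!}\,\|g\|_2 .$$

(c) If $g$ is holomorphic on $G_{\mathbb C}$ and $g(Z)=o(|Z|^m)$ at infinity, then $g\in\mathcal P_{m-1}$.

*Proof.* We use the classical description of the irreducible representations $\pi_\lambda$, with highest weights $\lambda\in\mathbb Z^{\lfloor N/2\rfloor}$ [11]. The representation $\pi_\lambda$ first occurs in the tensor power of order $|\lambda|_1$, and its Casimir eigenvalue is $\frac12\sum_i\lambda_i(\lambda_i+N-2i)\ge|\lambda|_1^2/N$. Thus $W_n$ is the sum of the Peter–Weyl components with $|\lambda|_1=n$, and (a) follows.

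For (b), write $g=\sum_\lambda\operatorname{tr}(M_\lambda\pi_\lambda)$, so that $\|g\|_2^2=\sum|M_\lambda|^2/\dim\pi_\lambda$. Take $T=\bigoplus M_\lambda$ and use $\dim\pi_\lambda\le N^n$.

For (c), the growth condition is preserved by left and right translations by $G$ and by averages of them. If $g$ has a nonzero $\lambda$-component, the character $\chi_\lambda$ therefore satisfies the condition. On a suitable ray $Z_t$ in the complex torus, $|Z_t|\asymp e^t$ and $\chi_\lambda(Z_t)\ge e^{t|\lambda|_1}$. Hence $|\lambda|_1<m$. ∎

**Lemma 2.** Let $\Psi$ be a continuous map from $G$ to a real Hilbert space, and let $h$ be a continuous real function. If $|Qh-Ph|\le K\|Q\Psi-P\Psi\|$ for all $Q$, then $h=\mathrm{const}+\langle f,\Psi\rangle$ with $\|f\|\le K$.

*Proof.* For continuous $g$ with $Pg=0$, take $Q=(1+\delta g)P$ with $\delta$ small. This shows that $P(g\Psi)\mapsto P(gh)$ is a well-defined linear functional of norm at most $K$. If $f$ represents it, then $h-\langle f,\Psi\rangle$ is orthogonal in $L^2(P)$ to all such $g$, and so is constant. ∎

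We apply Lemma 2 to the feature map of $k^\sharp$ and to the Stein feature map $\Psi(X)=(\mathcal A^lk_X)_l$. For the latter, $\langle f,\Psi\rangle=\mathcal Af$ and $\|Q\Psi\|=\mathrm{KSD}(P,Q)$.

### C. Existing results

Qu and Vemuri [2, Thm. 3.4] show that on a compact manifold, for smooth targets and kernels such as $k$, convergence in KSD is equivalent to weak convergence. Their theorem gives no rate. On $\mathbb R^d$, control of weak convergence and of moment convergence is studied in [3]–[5], where the main difficulty is in the tails.

The closest quantitative work is by Barp, Oates, Porcu and Girolami [6]. They use a second-order Stein operator and a Sobolev kernel, and their bounds cover a fixed Sobolev class of integrands for every sufficiently smooth target. As they do, we obtain upper bounds by solving a Poisson equation. However, $\mathcal H$ consists of restrictions of entire functions, and elliptic regularity does not place the solution in it. Theorems 2 and 3 show that there may be no solution in $\mathcal H^d$ at all.

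In physics, Stein's identities are called Schwinger–Dyson equations. They are known to have extra solutions given by complex contours [7], [8], which can be excluded by imposing additional bounds [9]. This is the idea behind our lower bounds. We produce such solutions on $\mathrm{SO}(N)$, bound their growth, and turn them into probability densities with very small KSD.

## III. A Characterization of the von Mises–Fisher Family

For $\varphi\in\mathcal P_2$, define
$$\tau_*=\limsup_{Z\in G_{\mathbb C},\ |Z|\to\infty}\frac{2|\varphi(Z)|}{|Z|^2}.$$
By Lemma 1(c), $\tau_*=0$ exactly when $P$ is vMF.

**Theorem 1 (Rigidity).** Let $\varphi\in C^1(G)$, and consider the inequalities
$$c\,\mathrm{MMD}_\sharp(P,Q)\le\mathrm{KSD}(P,Q)\le C\,\mathrm{MMD}_\sharp(P,Q)\quad\text{for all }Q. \tag{2}$$

1. For each $\tau>0$, the upper bound holds for some $C$ if and only if $\varphi\in\mathcal P_2$.
2. If $\varphi\in\mathcal P_2$ and $\tau>\tau_*$, the lower bound holds for some $c>0$.
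3. If $\varphi\in\mathcal P_2$ and $\tau=\tau_*>0$, the lower bound fails for every $c>0$.

In particular, (2) holds at every $\tau>0$ if and only if $P$ is a von Mises–Fisher distribution.

*Proof.* See Appendix A. ∎

By Lemma 2, the equivalence (2) gives $\mathbb R+\mathcal A(\mathcal H^d)=\mathcal H^\sharp$. Up to additive constants, all vMF targets thus share one space of Stein test functions, and this space contains every polynomial.

Below the threshold, even a single first moment can escape linear control.

**Theorem 2 (Sharp threshold).** Let $p\propto\exp(\kappa X_{11}^2)$ with $\kappa\ne0$. Then $\tau_*=|\kappa|/2$. A bound $|QX_{11}-PX_{11}|\le C\,\mathrm{KSD}(P,Q)$, valid for all $Q$, exists if $\tau>|\kappa|/2$ and does not exist if $\tau<|\kappa|/2$.

*Proof.* See Appendix B. ∎

At the value $\tau=1$ used in [1], the transition occurs at $|\kappa|=2$.

## IV. Sharp Rates for Other Families

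Put $L=\log(1/\varepsilon)$ and
$$\omega(\varepsilon)=\sup_{\mathrm{KSD}(P,Q)\le\varepsilon}\mathrm{MMD}(P,Q),\qquad \omega_1(\varepsilon)=\sup_{\mathrm{KSD}(P,Q)\le\varepsilon}|QX-PX|.$$
Then $\sqrt\tau\,\omega_1\le\omega$.

### A. Polynomial exponential families

Let $\varphi$ be a real polynomial of degree at most $m$ in the matrix entries, with homogeneous part $\varphi_m$ of degree $m$. Put
$$\mathcal N=\{Z\in\mathbb C^{N\times N}:Z^\top Z=ZZ^\top=0\}.$$
Call $\varphi$ *nondegenerate* if the polynomials $D^l\varphi_m$ and $R^l\varphi_m$, $1\le l\le d$, have no common zero on $\mathcal N\setminus\{0\}$. This holds outside a proper algebraic set of coefficients (Lemma 4).

**Theorem 3 (The exponent $2/m$).** Let $m\ge2$ and $\tau>0$. The following hold for all sufficiently small $\varepsilon$.

1. For every $\varphi$ of degree at most $m$, $\ \omega(\varepsilon)\le\varepsilon^{2/m-C/\log L}$.
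2. For every nondegenerate $\varphi$, $\ \omega(\varepsilon)\ge\varepsilon^{2/m+C/\log L}$.
3. For Lebesgue-almost every coefficient vector, $\ \omega_1(\varepsilon)\ge\varepsilon^{2/m+C/\log L}$.

The lower bounds are realized by smooth densities that converge uniformly to $p$.

*Proof.* See Appendix C. ∎

For $m=2$, part 1 shows that the loss in Theorem 2 is only a factor $\varepsilon^{-o(1)}$. For $m\ge3$, a power of $\varepsilon$ is lost at every fixed $\tau$.

### B. The Riemannian normal family

Here the score jumps across the cut locus, so we take the supremum in $\omega_1$ over measures that give this set no mass.

**Theorem 4 (Logarithmic rate).** Let $N=3$ and $p\propto\exp(-|\mathrm{Log}(\bar X^\top X)|^2/2\sigma^2)$, with centre $\bar X\in G$. For all $\sigma,\tau>0$, as $\varepsilon\to0$,
$$\omega_1(\varepsilon)\asymp(\log L/L)^2 .$$

*Proof.* See Appendix D. ∎

### C. Applications

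*1) Goodness of fit.* Consider the test of [1] for a single null distribution $P$. Given the empirical measure $\hat Q_n$ of $n$ independent samples, it rejects when $n\,\mathrm{KSD}^2(P,\hat Q_n)$ exceeds the $(1-\beta)$-quantile of its limiting null law.

**Corollary 1.** For a vMF null, the power tends to $1$ against all alternatives $Q_n$ with $\sqrt n\,|Q_nX-PX|\to\infty$. For almost every $\varphi$ of degree $m\ge3$, consider alternatives with $|Q_nX-PX|\ge n^{-a}$ for large $n$. If $a<1/m$, the power tends to $1$ against all of them. If $a>1/m$, there are such alternatives against which it tends to $\beta$.

*Proof.* The Stein feature map is bounded, so $\mathbb E\|\hat Q_n\Psi-Q_n\Psi\|^2\le C/n$. The power therefore tends to $1$ whenever $\sqrt n\,\mathrm{KSD}(P,Q_n)\to\infty$. Theorems 1 and 3(1) now give the positive statements.

For $a>1/m$, choose $1/2<b<am/2$ and take $Q_n$ from Theorem 3(3) with $\varepsilon=n^{-b}$. Couple $X_i\sim Q_n$ with $X_i'\sim P$, independently in $i$, so that they differ with probability $o(1)$. Then
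$$\mathbb E\Big\|n^{-1/2}\sum_i(\Psi(X_i)-\Psi(X_i'))\Big\|^2\le o(1)+n\varepsilon^2\to0.$$
The statistic thus has the same continuous limit law as under the null. ∎

For $1/m<a<1/2$, the sample mean detects these alternatives with probability tending to one.

*2) Choice of kernel.* A different kernel removes the loss in Theorem 3.

**Corollary 2.** Let $\mathrm{KSD}'$ use the inverse multiquadric kernel $(b+|X-Y|^2)^{-\gamma}$, where $b,\gamma>0$. For every polynomial $\varphi$ and all $Q$, we have $\mathrm{MMD}(P,Q)\le C\,\mathrm{KSD}'(P,Q)$.

*Proof.* On $G$ this kernel is $\sum_nc_n(\operatorname{tr}X^\top Y)^n$ with $c_n\ge C^{-n-1}$. By Lemma 1(b), its RKHS norm on $W_n$ is at most $C^{n+1}\|\cdot\|_2$. By (5) below, the solutions of $\mathcal Af=h-Ph$, for $\|h\|_{\mathcal H}\le1$, are therefore uniformly bounded in this norm. ∎

## V. Conclusions

The families for which [1] gives closed forms behave very differently once the KSD is small but nonzero. The vMF family is the only one for which the KSD is equivalent to $\mathrm{MMD}_\sharp$ at every $\tau$. Degree two is critical, higher degrees generically give the exponent $2/m$, and the Riemannian normal on $\mathrm{SO}(3)$ gives a logarithmic rate.

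Our constants are not explicit, and the rates are asymptotic. We have not determined the exponent for degenerate polynomials, the behaviour of a general quadratic below $\tau_*$, or the Riemannian normal rate for $N>3$.

## Appendix: Proofs of the Theorems

### A. Proof of Theorem 1

Let $\mathcal C$ be the common zero set of the top-degree forms of all polynomials vanishing on $G$. It is a complex cone contained in $\mathcal N$, and it is invariant under multiplication by $G_{\mathbb C}$. For $\varphi\in\mathcal P_2$, fix a real representative with quadratic part $\varphi_2$.

**Lemma 3.** For each $Z\in\mathcal N$ there is a complex skew-symmetric $E$ with $ZE=Z$. The unit vectors of $\mathcal C$ are exactly the limits of $Z_j/|Z_j|$ with $Z_j\in G_{\mathbb C}$ and $|Z_j|\to\infty$. Consequently,
$$\tau_*=2\max\{|\varphi_2(Z)|:Z\in\mathcal C,\ |Z|=1\}.$$

*Proof.* Let $J$ be the Hermitian projection onto the range of $Z^*$. Then $ZJ=Z$, and $ZJ^\top=0$ because $ZZ^\top=0$. Take $E=J-J^\top$.

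The cone $\mathcal C$ describes the points at infinity of the projective Zariski closure of $G_{\mathbb C}$, which is also its Euclidean closure. This gives the second claim up to a phase. The phase can be adjusted by replacing $Z_j$ with $Z_je^{i\theta E}$, since $Ze^{i\theta E}=e^{i\theta}Z$. ∎

**Step 1: the upper bound forces degree two.** Suppose $\mathrm{KSD}\le C\,\mathrm{MMD}_\sharp$. Lemma 2 and $P(\mathcal A^lh)=0$ give $\|\mathcal A^lh\|_\sharp\le C\|h\|_{\mathcal H}$. Taking $h=1$ shows that $D^l\varphi$ extends holomorphically to $G_{\mathbb C}$.

For $Z\in G_{\mathbb C}$, take $h(X)=e^{\tau\operatorname{tr}Z^*X}$, whose norm is at most $e^{\tau|Z|^2/2}$. Evaluating $\mathcal A^lh$ at $Z$ gives
$$|\tau\operatorname{tr}(Z^*ZE_l)+D^l\varphi(Z)|\le C|Z|^2.$$
By Lemma 1(c), $D^l\varphi\in\mathcal P_2$. Hence $\nabla(1-\Pi_2)\varphi=0$, and $\varphi\in\mathcal P_2$. We assume this from now on.

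**Step 2: an operator on moment sequences.** Denote the matrix entries by $x_1,\dots,x_{N^2}$, and put $e_\alpha=\tau^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$. Then $k=\sum_\alpha e_\alpha\otimes e_\alpha$. Identify a linear functional $u$ on $\mathbb C[x]$ with the sequence $u_\alpha=u(e_\alpha)$, and write $\|u\|=\|u\|_\tau$ for its $\ell^2$ norm. We call $|\alpha|$ the level. Define
$$(\Lambda u)_\alpha=(|\alpha|+1)u_\alpha,\qquad (B_iu)_\alpha=\sqrt{\frac{\alpha_i+1}{|\alpha|+1}}\;u_{\alpha+1_i},$$
where $1_i$ is the $i$th unit multi-index. Regarding $x_i$ as a multiplication operator, we have
$$u\circ x_i=\tau^{-1/2}\Lambda^{1/2}B_iu,\qquad u\circ\partial_i=\tau^{1/2}B_i^*\Lambda^{1/2}u. \tag{3}$$

The $B_i$ are the adjoints of the shifts studied by Arveson [10]. Directly from the definition, they commute, $[B_i,B_j^*]$ has norm $O(1/n)$ on level $n$, and $\sum B_i^*B_i=1$ off level $0$. Modulo compact operators, they therefore generate a commutative $C^*$-algebra whose spectrum lies in the unit sphere of $\mathbb C^{N\times N}$.

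Choose generators $g_1,\dots,g_s$ of the ideal of $G$ whose top forms $\hat g_j$ cut out $\mathcal C$. Define $T=(T_1,\dots,T_{d+s})$ by
$$T_lu=u\circ\mathcal A^l,\qquad T_{d+j}u=\Lambda^{1-\frac12\deg g_j}(u\circ g_j).$$
For $u=Q-P$ we have $\|Tu\|=\mathrm{KSD}$ and $\|\Lambda u\|=\mathrm{MMD}_\sharp$.

By (3), each $T_j$ is a finite sum of operators that shift the level by a fixed amount and have norm $O(n+1)$ on level $n$. So $T\Lambda^{-1}$ is bounded, which completes part 1. Modulo compact operators, $T_j\Lambda^{-1}$ equals $\sigma_j(B,B^*)$, where
$$\sigma_l(Z)=\operatorname{tr}(Z^*ZE_l)+\tau^{-1}D^l\varphi_2(Z),\qquad \sigma_{d+j}(Z)=\tau^{-\frac12\deg g_j}\hat g_j(Z).$$

Let $\tau>\tau_*$. A common zero $Z$ of these symbols on the unit sphere would lie in $\mathcal C$. Combining the $\sigma_l$ with the coefficients of the matrix $E$ from Lemma 3, and using Euler's identity, would give $1+2\varphi_2(Z)/\tau=0$. This is impossible. Hence $\sum_j|\sigma_j|^2$ is bounded below on the sphere, and $(T\Lambda^{-1})^*T\Lambda^{-1}$ is invertible modulo compact operators. It follows that $T\Lambda^{-1}$ has closed range and that, for some $c>0$,
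$$\liminf_j\|T\Lambda^{-1}v_j\|\ge c\quad\text{whenever }\|v_j\|=1\text{ and }v_j\to0\text{ weakly}. \tag{4}$$

**Step 3: null vectors have finite norm at every $\tau$.** We use a cutoff argument of Shnol type. Suppose $Tu=0$ and $\|u\|_\tau<\infty$, with $\tau>\tau_*$. The equation $Tu=0$ does not depend on $\tau$. Assume that
$$\bar\tau=\sup\{\tau':\|u\|_{\tau'}<\infty\}$$
is finite, and work at $\bar\tau$, where (4) also holds.

By the Cauchy–Hadamard formula, the norms $b_n$ of the levels of $u$ satisfy $\limsup b_n^{1/n}=1$. Choose $n_j\to\infty$ with $b_{n_j}^{1/n_j}\to1$. For $0<\delta<1$, let $w_j$ multiply level $n$ by $e^{-\delta|n-n_j|}$.

We have $b_{n_j}\le\|\Lambda w_ju\|<\infty$, while each fixed coordinate of $w_ju$ is $O(e^{-\delta n_j})$. So $\Lambda w_ju/\|\Lambda w_ju\|$ tends weakly to zero. A bounded shift of level changes the weight by a factor $1+O(\delta)$, and therefore
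$$\|Tw_ju\|=\|Tw_ju-w_jTu\|\le C\delta\|\Lambda w_ju\|,$$
with $C$ independent of $\delta$ and $j$. For small $\delta$ this contradicts (4). Thus $\bar\tau=\infty$.

**Step 4: null vectors are multiples of $P$.** Let $\mathcal E$ be the set of power series $f$ with $|f_\alpha|\le K^{|\alpha|+1}/\sqrt{|\alpha|!}$ for some $K$. It is closed under products, under derivatives, and under taking absolute values of coefficients. By Cauchy's estimates it contains $e^{\pm\varphi}$.

By Step 3, $u(f)=\sum f_\alpha u(x^\alpha)$ converges absolutely on $\mathcal E$. The identities $u(g_jf)=u(\mathcal A^lf)=0$ persist there by dominated convergence. Put $v(h)=u(e^{-\varphi}h)$. Then $v$ vanishes on the ideal of $G$, and
$$v(D^lh)=u(\mathcal A^l(e^{-\varphi}h))=0.$$
Since $W_n=\Delta W_n$ for $n\ge1$, $v$ is a multiple of $\mu$ on polynomials. By absolute convergence the same holds on $\mathcal E$. Hence $u=v(e^\varphi\,\cdot)$ is a multiple of $P$.

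Now let $u=Q-P$. Closed range gives a scalar $a$ with $\|\Lambda(u-aP)\|\le C\|Tu\|$. Since $u(1)=0$, the level-zero coordinate gives $|a|\le C\|Tu\|$. So $\|\Lambda u\|\le C\|Tu\|$, which is part 2.

**Step 5: failure at $\tau=\tau_*$.** Choose a unit vector $Z\in\mathcal C$ with $2\varphi_2(Z)=-\tau$. The function $\tau|W|^2+2\operatorname{Re}\varphi_2(W)$ is nonnegative on $\mathcal C$ and vanishes at $Z$. Differentiating along $Ze^{tE_l}$ and $Ze^{itE_l}$ gives $\sigma_l(Z)=0$.

Take $Z_j$ as in Lemma 3. Differentiating the kernel gives
$$\sum_\alpha|\mathcal A^le_\alpha(W)|^2=\big(|\tau\operatorname{tr}(W^*WE_l)+D^l\varphi(W)|^2+\tau|WE_l|^2\big)e^{\tau|W|^2}.$$
At $W=Z_j$ this is $o(K_j)$, where $K_j=k^\sharp(Z_j,\bar Z_j)\asymp|Z_j|^4e^{\tau|Z_j|^2}$.

Let $h=k^\sharp(\cdot,\bar Z_j)$, so that $\|h\|_\sharp\le\sqrt{K_j}$. If the lower bound in (2) held, Lemma 2 would give $h=Ph+\mathcal Af$ with $\|f\|\le C\sqrt{K_j}$. Evaluating at $Z_j$ would yield $K_j\le C\sqrt{K_j}+o(K_j)$, which is false. ∎

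### B. Proof of Theorem 2

Every row or column $z$ of a matrix $Z\in\mathcal N$ satisfies $\sum_iz_i^2=0$, so $|z|^2\ge2|z_1|^2$. Applying this to all the columns and then to the first row gives $|Z|^2\ge4|Z_{11}|^2$. The rotation $U_\theta$ of the first coordinate plane satisfies $|U_\theta|^2\le4|\cos\theta|^2+N$ for complex $\theta$. Together these show $\tau_*=|\kappa|/2$. The positive statement now follows from Theorem 1.

Conversely, suppose the linear bound holds. By symmetry $PX_{11}=0$, so Lemma 2 gives $X_{11}=\mathcal Af$ with $f\in\mathcal H^d$. Let $g(\theta)$ be the average of $\sum_lf_lD^lX_{11}$ over the points $YU_\theta Y'$, with $Y,Y'$ uniform in the stabilizer of the first coordinate vector. Then $g$ is entire and
$$|g(\theta)|\le C(1+|\cos\theta|)e^{2\tau|\cos\theta|^2}.$$

Under $P$, the variable $x=X_{11}=\cos\theta$ has density proportional to $w(x)=(1-x^2)^ae^{\kappa x^2}$, where $a=(N-3)/2$. Stein's identity for $\eta(X_{11})f$ reads $\int_{-1}^1(\eta x+\eta'g)w\,dx=0$ for every smooth $\eta$. Hence $gw=-\int_x^1tw(t)\,dt$. With $s=\sin^2\theta$, this becomes
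$$g(\theta)=-\frac s2\int_0^1y^ae^{\kappa s(1-y)}\,dy$$
for $0<\theta<\pi/2$, and therefore for all complex $\theta$.

Let $\kappa s\to+\infty$ along the real axis. The right side has modulus at least $c|s|^{-a}e^{|\kappa||s|}$, while $|\cos\theta|^2\le1+|s|$. Thus $2\tau\ge|\kappa|$. ∎

### C. Proof of Theorem 3

Three lemmas prepare the lower bounds. Let $\mathcal S(\varphi)$ be the space of linear functionals $u$ on $\mathcal P$ with $u(\mathcal A_\varphi^lh)=0$ for all $l$ and all $h\in\mathcal P$. It contains $P$. Its members also annihilate $R^lh+hR^l\varphi$, because $R^l$ is divergence-free and is a combination of the $D^j$ with polynomial coefficients.

**Lemma 4.** The degenerate polynomials lie in a proper algebraic set.

*Proof.* A matrix of rank $r$ in $\mathcal N$ has the form $UV^\top$, where $U,V$ have $r$ independent columns and $U^\top U=V^\top V=0$. By Witt's extension theorem, $\mathcal N$ thus has finitely many $G_{\mathbb C}\times G_{\mathbb C}$ orbits. By Lemma 3, each orbit is stable under nonzero scalars.

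On a nonzero orbit of dimension $e$, the vanishing of all $D^l\varphi_m$ and $R^l\varphi_m$ at $Z$ imposes $e$ independent linear conditions on $\varphi_m$, since $d\varphi_m(Z)$ can be any covector. These conditions depend only on the line through $Z$, and such lines form a family of dimension $e-1$. So the degenerate complex forms lie in a proper algebraic set. This set cannot contain all the real forms. ∎

**Lemma 5.** Let $\varphi$ be nondegenerate. Every $u\in\mathcal S(\varphi)$ satisfies
$$M_n:=\max_{|\alpha|\le n}|u(x^\alpha)|\le C_uC^n(n!)^{1/m}.$$
Moreover, $\dim\mathcal S(\varphi)\ge\dim\mathcal S(t\varphi)$ for $t$ near $1$.

*Proof.* We reduce degrees modulo the derivatives of $\varphi$, as in the Griffiths–Dwork method. Let $V$ range over the $D^l$ and $R^l$. By the Nullstellensatz, for some $n_0\ge m$, every monomial $x^\beta$ of degree $n_0$ lies in the homogeneous ideal generated by the $V\varphi_m$ and the entries of $X^\top X$ and $XX^\top$. On $G$ this gives
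$$x^\beta=\sum_Vb_V\,V\varphi+r,\qquad\deg b_V\le n_0-m,\quad\deg r<n_0.$$
In particular $\varphi$ is nonconstant on $G$, since $\mathcal P_{n_0}\ne\mathcal P_{n_0-1}$.

For $t\in[\frac12,2]$ and $u\in\mathcal S(t\varphi)$, we obtain
$$u(x^{\beta+\gamma})=-t^{-1}\sum_Vu(V(b_Vx^\gamma))+u(rx^\gamma).$$
The operators $V$ preserve degree, so $M_n\le C(nM_{n-m}+M_{n-1})$ for $n\ge n_0$. Induction gives the growth bound, with $C$ independent of $t$ and $u$.

It follows that $|u(\varphi^jh)|\le C_{u,h}K^jj!$, with $K$ independent of $u,h,t$. If $2K|1-t|<1$, define
$$u'(h)=\sum_j\frac{(1-t)^j}{j!}\,u(\varphi^jh).$$
The identity $e^{(1-t)\varphi}\mathcal A^l_\varphi h=\mathcal A^l_{t\varphi}(e^{(1-t)\varphi}h)$, applied termwise, shows that $u'\in\mathcal S(\varphi)$. The double series $\sum_j(t-1)^ju'(\varphi^jh)/j!$ converges absolutely to $u(h)$. Hence $u\mapsto u'$ is injective. ∎

**Lemma 6.** Let $\varphi,h\in\mathcal P$ be real, and let $P_t$ have density proportional to $e^{t\varphi}$. Suppose $P_th$ has different limits as $t\to+\infty$ and $t\to-\infty$. Then, for all but countably many real $t$, there is $u\in\mathcal S(t\varphi)$ with $u(1)=0$ and $u(h)=1$.

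*Proof.* If no such $u$ exists, linear algebra gives $h=a+\mathcal A_{t\varphi}f$ with $a\in\mathbb C$ and $f\in\mathcal P^d$. Suppose this happens for uncountably many $t$. Then, for some $n$, it happens for infinitely many $t$ with $f\in\mathcal P_n^d$.

This is a finite linear system whose coefficients are affine in $t$. Comparing the generic ranks of its matrix and its augmented matrix shows that it has a solution $a(t),f(t)$ rational in $t$. Integrating against $P_t$ gives $P_th=a(t)$ for all but finitely many $t$. A rational function cannot have different finite limits at $+\infty$ and $-\infty$. ∎

**Proof of part 1.** Let $\|h\|_{\mathcal H}\le1$. Its power series gives $\|(1-\Pi_n)h\|_2\le C^n/\sqrt{n!}$ for $n\ge1$. The Poisson equation
$$\Delta\psi+\nabla\varphi\cdot\nabla\psi=h-Ph$$
has a smooth solution. The field $f=\nabla\psi$ satisfies $\mathcal Af=h-Ph$, and $\|f\|_2\le C$ by the Poincaré inequality.

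Put $t_n=\|(1-\Pi_n)f\|_2$. For $n\ge m$ we have $\nabla\varphi\cdot\Pi_{n-m}f\in\mathcal P_n$. Applying $1-\Pi_n$ to the equation and using Lemma 1(a), we get
$$t_n\le\frac Cn\|(1-\Pi_n)\Delta\psi\|_2\le\frac Cn\Big(t_{n-m}+\frac{C^n}{\sqrt{n!}}\Big).$$
Since $m\ge2$, induction yields
$$t_n\le C^{n+1}(n!)^{-1/m}. \tag{5}$$

Apply Lemma 1(b) to the component of $f$ in each $W_j^d$ and sum. This gives
$$\|\Pi_nf\|_{\mathcal H^d}\le C^n(n!)^{\frac12-\frac1m},\qquad\|\mathcal A(f-\Pi_nf)\|_\infty\le C^n(n!)^{-\frac1m}.$$
If $\mathrm{KSD}(P,Q)\le\varepsilon$, it follows that
$$|Qh-Ph|\le C^n(n!)^{-1/m}(1+\varepsilon\sqrt{n!}).$$
Take the largest $n$ with $\varepsilon\sqrt{n!}\le1$. Then $n=O(L/\log L)$ and $\log n!=2L+O(\log n)$, which proves part 1.

**Proof of parts 2 and 3.** We first find a real polynomial $h$ and $u\in\mathcal S(\varphi)$ with $u(1)=0$ and $u(h)=1$.

For part 2, apply Lemma 6 to the function $\varphi$ itself, whose two limits are $\max_G\varphi$ and $\min_G\varphi$. This gives $\dim\mathcal S(t\varphi)\ge2$ for some $t$ arbitrarily near $1$. By Lemma 5, $\dim\mathcal S(\varphi)\ge2$, which provides $u$ and $h$.

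For part 3 we need $h$ to be a matrix entry. The convex function $\varphi\mapsto\max_G\varphi$ is differentiable almost everywhere, and distinct maximizers give distinct subgradients. So almost every $\varphi$ has a unique maximizer and a unique minimizer. These points are distinct, and they are the two limits of $P_tX$. Lemma 6 applies to an entry in which they differ.

Now consider the set of $\varphi$ for which every entry lies in $\mathbb C+\mathcal A_\varphi\mathcal P^d$. It is a countable union of semialgebraic sets, hence Borel. We have just shown that it meets almost every ray in a countable set, so it is null. By Lemma 4, the degenerate polynomials also form a null set.

In both cases we may take $u$ real on real polynomials, by passing to its real part. Let $\rho_n\in\mathcal P_n$ satisfy $\int\rho_ng\,d\mu=u(g)$ for all $g\in\mathcal P_n$. Lemmas 1(b) and 5 give $\|\rho_n\|_\infty\le K^n(n!)^{1/m}$ for some $K$ and all $n\ge1$. Set
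$$q_n=p+\delta_n\rho_n,\qquad\delta_n=(2K)^{-n}(n!)^{-1/m}.$$
Then $\int q_n\,d\mu=1$ and $\|q_n-p\|_\infty\le2^{-n}$. For large $n$, $q_n$ is thus the density of a probability measure $Q_n$ with $Q_nh-Ph=\delta_n$.

Because $u\in\mathcal S(\varphi)$, all terms of order $j\le n-m$ in (1) vanish. For the others we use $|\mathcal A^lX^{\otimes j}|\le C(j+1)N^{j/2}$, and obtain
$$\mathrm{KSD}(P,Q_n)\le C^n/\sqrt{n!}.$$
Take the least $n$ for which the right side is at most $\varepsilon$. Then $n=O(L/\log L)$ and $\log n!=2L+O(n)$, so $\delta_n\ge\varepsilon^{2/m}e^{-CL/\log L}$. Finally, $\mathrm{MMD}(P,Q_n)\ge\delta_n/\|h\|_{\mathcal H}$, and $|Q_nX-PX|\ge\delta_n$ when $h$ is an entry. ∎

### D. Proof of Theorem 4

By left invariance, assume that the centre is $I$. The rotation angle $\theta\in[0,\pi]$ has Haar density $w=(1-\cos\theta)/\pi$. We have $\varphi=-\theta^2/\sigma^2$ and $\operatorname{tr}X=1+2\cos\theta$. Put
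$$c_0=P\cos\theta,\qquad a(\theta)=(\cos\theta-c_0)w(\theta),\qquad g(\theta)=\frac1{p(\theta)}\int_0^\theta a(t)p(t)\,dt .$$
The function $g$ extends to an odd analytic function with $g=O(\theta^3)$ at $0$ and $g(\pi)=0$. From $g'=a-\varphi'g$ and $a'(\pi)=0$, we get $g''(\pi)=-\varphi'(\pi)a(\pi)\ne0$.

**Lower bound.** Define $\rho_n(\theta)$ by $p\rho_n'=cn\sin n\theta$ and $P\rho_n=0$. Integration by parts shows that $|\rho_n|\le\frac12$ for all $n$ if $c$ is small. Let $Q_n=(1+\rho_n)P$. For a smooth field $f$,
$$Q_n(\mathcal Af)=-\int p\,f\cdot\nabla\rho_n\,d\mu=-c\int\cos(n\theta)\sum_lD^lf_l\,d\mu .$$
The function $\cos n\theta=\frac12(\chi_n-\chi_{n-1})$ is orthogonal to $\mathcal P_{n-2}$. Hence (1) gives $\mathrm{KSD}(P,Q_n)\le C^n/\sqrt{n!}$. On the other hand, repeated integration by parts gives
$$Q_n\cos\theta-c_0=-cn\int_0^\pi g\sin n\theta\,d\theta=-c(-1)^ng''(\pi)n^{-2}+O(n^{-3}).$$
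Choosing $n\asymp L/\log L$ so that the KSD is at most $\varepsilon$ proves the lower bound.

**Upper bound.** Let $\mathrm{KSD}(P,Q)\le\varepsilon$. The conjugation fields $V^l=D^l-R^l$ are divergence-free and annihilate $\varphi$. So $V^lX_{ij}=\mathcal A(X_{ij}V^l)$ is the image of a polynomial field. The functions $V^lX_{ij}$ span the entries of $X-\frac13(\operatorname{tr}X)I$, whose means are therefore controlled to within $C\varepsilon$. It remains to treat $\cos\theta$.

Let $S$ be an odd trigonometric polynomial of degree at most $2n$. The field $S(\theta)\partial_\theta$ is the gradient of an element of $\mathcal P_{2n}$, and its image under $\mathcal A$ is
$$\mathcal LS=S'+(\cot(\theta/2)+\varphi')S.$$
Lemma 1(b) gives $|Q(\mathcal LS)|\le C^n\sqrt{(2n)!}\,\varepsilon\|S\|_\infty$. We may therefore choose $n\asymp L/\log L$ such that
$$|Q(\mathcal LS)|\le n^{-2}\|S\|_\infty\quad\text{for all such }S. \tag{6}$$

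We first bound the mass of $Q$ near the cut locus. Put $b_n(\theta)=n(1+n(\pi-|\theta|))^{-2}$ on $[-\pi,\pi]$, and let $J_n$ be its $n$th Fejér mean. Then $J_n\ge cb_n$, since $b_n$ varies by a bounded factor on intervals of length $1/n$. The average $\bar J_n$ of $J_n$ is bounded. The odd trigonometric polynomial $S=\int_0^\theta(J_n-\bar J_n)$ is uniformly bounded and satisfies $S\ge-C\theta$ on $[0,\pi]$. Hence $\mathcal LS\ge cb_n-C$, and (6) gives $Qb_n\le C$.

Next, $S_*=g/w$ solves $\mathcal LS_*=\cos\theta-c_0$. It is odd and smooth on $[-\pi,\pi]$ and vanishes at $\pm\pi$. Its sine coefficients are therefore $s_0(-1)^jj^{-3}+O(j^{-5})$ for a constant $s_0$. Multiply them by $\eta(j/n)$, where $\eta$ is smooth, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Call the result $S_n$.

Then $|S_*-S_n|\le Cn^{-2}$ and $|S_*'-S_n'|\le C/n$. Two summations by parts also give $|S_*'-S_n'|\le Cn^{-3}(\pi-\theta)^{-2}$ on $[0,\pi)$. Since $S_*-S_n$ vanishes at $0$, this last bound controls the cotangent term on $[0,\pi/2]$ as well. Altogether,
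$$|\cos\theta-c_0-\mathcal LS_n|\le Cn^{-2}(1+b_n).$$
Integrating against $Q$ and using (6), we obtain $|Q\cos\theta-c_0|\le Cn^{-2}$. ∎
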